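# Eigenvalues of the Ising Eigenvector Matrix: A Fermionic Analysis of the Haar Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica analysis of $\ell_1$-regularized linear regression for Ising model selection treats the eigenvector matrix $O$ of the spin covariance as Haar distributed. The evidence given is that the traces $\operatorname{Tr}O^\ell$ have Haar statistics. We determine what such spectral tests measure. With random vertex labels and eigenvector signs, the relevant matrix is $\Pi O$, where $\Pi$ is a uniform signed permutation. For any deterministic orthogonal $O$ whose mean inverse participation ratio $w_4=N^{-1}\sum_{i,j}O_{ij}^4$ stays away from $1$, we obtain the asymptotic correlations of every fixed order of the characteristic polynomial of $\Pi O$, on the unit circle and at the scale of the eigenvalue spacing. At a fixed non-real point of the circle, each even absolute moment is asymptotic to the Haar moment times an explicit finite product. For the fourth moment this product is $1/(1-w_4)$. The traces have the Haar limit law if and only if $w_4\to0$. We prove that $w_4\to0$ for zero-field Ising models on random regular graphs in the paramagnetic phase, with couplings of constant magnitude and either positive or independent uniform signs. These eigenvector matrices therefore pass the tests, but the tests detect only delocalization.

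## 1 Introduction

Ising model selection is the problem of recovering an interaction graph from samples of $N$ binary spins. Meng, Obuchi and Kabashima [1] used the replica method to predict the performance of $\ell_1$-regularized linear regression ($\ell_1$-LinR) for this problem on random regular (RR) graphs. Since the $\ell_1$ norm is not rotation invariant, their entropy term involves the eigenvectors of the covariance matrix $C=O\Lambda O^T$. Their Ansatz 2 replaces $O$ by a Haar orthogonal matrix. To support it, their Appendix C computes cumulants of $\operatorname{Tr}O^\ell$ for $\ell\le8$ and finds the Haar values of Diaconis and Shahshahani [3].

This check examines an unusual object, the *eigenvalues of an eigenvector matrix*. In this paper we ask for which orthonormal bases these eigenvalues look like those of a Haar matrix, and down to what scale. We answer the question for traces and for correlations of characteristic polynomials. The only randomness we use is that of the vertex labels and the eigenvector signs.

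### 1.1 Contributions

First, we prove a universality theorem for $\Pi O$, where $\Pi$ is a uniform signed permutation and $O$ is any orthogonal matrix with $w_4\le1-\varepsilon$ (Theorem 2). It covers the expected product of any fixed number of characteristic polynomials, at arguments within $O(1/N)$ of fixed points of the unit circle. In particular, for fixed $k$ and $\theta\in(0,\pi)$, and with $Q$ Haar distributed,

$$
\frac{\mathbb E|\det(I-e^{i\theta}\Pi O)|^{2k}}{\mathbb E|\det(I-e^{i\theta}Q)|^{2k}}=a_k(O,\theta)+o(1).
$$

The factor $a_k$ is an explicit finite product depending only on $\theta$ and on $w_q=N^{-1}\sum_{i,j}O_{ij}^q$ for even $q\le2k$. It plays the role of the arithmetic factor in the Keating–Snaith formula [4]. No spectral gap or entrywise bound is assumed. The theorem fails for $O=I$, where $w_4=1$.

Second, we characterize the trace test. The traces of $\Pi O$ have the Haar limit law if and only if $w_4\to0$, and Gaussianity of the first trace already forces this (Corollary 1).

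Third, we prove $w_4\to0$ for the Ising covariance on RR graphs of degree $d\ge3$ (Theorem 3). This holds for positive couplings $K_0$ when $(d-1)\tanh K_0<1$, and for couplings $\pm K_0$ with independent uniform signs when $(d-1)\tanh^2K_0<1$. With random labels and eigenvector signs, the observation in [1] is therefore a theorem. However, every matrix of bounded norm can be made to pass these tests by a perturbation of norm $N^{-1/2}$ (Proposition 1), so passing them does not justify the ansatz.

### 1.2 Related works

The consistency of $\ell_1$-LinR on paramagnetic RR graphs was proved in [2], by an argument that does not use the Haar ansatz.

Averages of characteristic polynomials are known for Haar matrices [4, 5] and for permutation matrices with random phases [6]. For Wigner matrices they are universal up to a factor involving the fourth cumulant [10]. Limits away from the spectrum, comparable to our Theorem 1, are known for sparse matrices with independent entries [11].

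For a fixed unitary matrix multiplied by random phases, the two-point function of the determinant was studied in [8], and universality was predicted by a non-rigorous supersymmetry calculation in [9]. The closest exact result we know is that signed permutations form a matchgate 3-design [7]. For even $N$, it implies that products of at most three characteristic polynomials of $\Pi O$ have exactly their Haar averages. Four factors are the first case in which $O$ matters. To our knowledge, the asymptotics on the unit circle for general $O$ were not known for four or more factors.

Our representation uses the dual-pair and coherent-state ideas of Nonnenmacher and Zirnbauer [12]. They integrate over a space whose dimension grows with $N$, and they show that the saddle-point approximation can then fail. Averaging over signed permutations instead leaves an integral of fixed dimension. The main new step is a bound on its integrand that is uniform in $O$ (Lemma 2). The proof combines the cumulant scaling behind the fermionic central limit theorem [13], the use of operator locality to obtain concentration [14, 15], and the Gromov–Milman iteration [16].

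## 2 Background and Problem Setup

### 2.1 Ising model

Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with $d\ge3$ fixed. For $K_0>0$ and edge signs $\sigma_{ij}$, the spins $s\in\{\pm1\}^N$ have distribution

$$
P_{\rm Ising}(s)\propto\exp\Big\{K_0\sum_{\{i,j\}\in G}\sigma_{ij}s_is_j\Big\}.
$$

Write $C=\mathbb E[ss^T]$ and $\tau=\tanh K_0$. We consider two paramagnetic cases:

- **(F)** all $\sigma_{ij}=1$, and $(d-1)\tau<1$;
- **(R)** the $\sigma_{ij}$ are independent uniform signs, and $(d-1)\tau^2<1$.

### 2.2 Eigenvalues of an eigenvector matrix

The eigenvalues of an eigenvector matrix depend on the labels of its rows and the signs of its columns, so a convention is needed. We diagonalize $C$ by any rule, obtaining $O$. We then relabel the vertices by a uniform permutation matrix $\pi$ and multiply the eigenvectors by independent uniform signs, collected in a diagonal matrix $S_\pm$.

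Relabeling does not change the law of the model. The resulting eigenvector matrix $\pi OS_\pm$ is conjugate to $\Pi O$, where $\Pi=S_\pm\pi$ is a uniform signed permutation independent of $O$.

For any $O\in\mathrm O(N)$, define

$$
w_q=w_q(O)=\frac1N\sum_{i,j}O_{ij}^q\quad(q\text{ even}),\qquad
Z_O(z)=\mathbb E_\Pi\prod_{a=1}^m\det(I-z_a\Pi O).
$$

Then $1=w_2\ge w_4\ge w_6\ge\dots\ge0$. For Haar distributed $Q\in\mathrm O(N)$, put $Z_{\rm Haar}=\mathbb E_QZ_Q$. This is the Haar average of the same product of determinants.

Let $\mathcal E$ be the family of subsets of $[m]$ of even size, and let $\mathcal E^*=\mathcal E\setminus\{\emptyset\}$. We write $z^A=\prod_{a\in A}z_a$, and $\triangle$ denotes symmetric difference. The constants $c>0$, and those implicit in $\lesssim$, depend only on the parameters declared fixed. They never depend on $N$ or $O$.

## 3 Fermionic Analysis

### 3.1 Problem Formulation

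The basic idea is to represent each determinant by one flavor of fermions. Let $V=\Lambda(\mathbb C^m)$ be the Fock space of one site, with orthonormal basis $(e_A)_{A\subset[m]}$. Let $S$ be its even part, of dimension $D=2^{m-1}$, and define $t_ze_A=z^Ae_A$.

On the $N$-site space $\Lambda(\mathbb C^N\otimes\mathbb C^m)$, let $c^\dagger_{ia}$ be the creation operators and let $\rho(O)=\Lambda(O\otimes I)$. Put $c^\dagger_{iA}=\prod_{a\in A}c_{ia}^\dagger$, in increasing order of $a$. For $\psi,\phi\in S$, define

$$
\psi^{\otimes N}=\prod_{i=1}^N\Big(\sum_{A\in\mathcal E}\psi_Ac^\dagger_{iA}\Big)|0\rangle,\qquad
K(\psi,\phi)=\langle\psi^{\otimes N},\rho(O)\phi^{\otimes N}\rangle .
$$

Averaging $\rho(\Pi)$ over the signs forces every site to be even. Averaging over permutations then symmetrizes the sites. Hence $P=\mathbb E\rho(\Pi)$ is the orthogonal projection onto $\mathrm{Sym}^NS$, which has dimension $d_N=\binom{N+D-1}{D-1}$. By Schur's lemma,

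$$
P=d_N\int|\psi^{\otimes N}\rangle\langle\psi^{\otimes N}|\,d\psi,
$$

where $\psi$ is a unit vector and $d\psi$ is the invariant probability measure on the projective space $\mathbb P(S)$.

Let $T_z=\Lambda(I\otimes\operatorname{diag}z)$. Then $\operatorname{Tr}(\rho(O)T_z)=\prod_a\det(I+z_aO)$. Since $-\Pi$ has the same law as $\Pi$,

$$
Z_O(z)=\operatorname{Tr}\big(P\rho(O)T_z\big)=d_N\int_{\mathbb P(S)}K(\psi,t_z\psi)\,d\psi. \tag{1}
$$

The integrand has a large symmetry group. Let $b_1,\dots,b_{2m}$ be the Majorana operators $c_a+c_a^\dagger$ and $i(c_a^\dagger-c_a)$ on $V$. The unitaries $\exp(tb_\alpha b_\beta)$, with $t\in\mathbb R$ and $\alpha\ne\beta$, generate $\mathrm{Spin}(2m)$. Each operator $\sum_ib_{i\alpha}b_{i\beta}$ commutes with $\rho(O)$, so

$$
K(g\psi,g\phi)=K(\psi,\phi)\qquad\text{for }g\in\mathrm{Spin}(2m). \tag{2}
$$

The orbit $\mathcal G\subset\mathbb P(S)$ of $e_\emptyset$ is the set of even pure *Gaussian states*. We use three standard facts [19, 20].

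- A state with $\psi_\emptyset\ne0$ lies in $\mathcal G$ exactly when $\psi/\psi_\emptyset=\exp x$ for some $x\in\Lambda^2\mathbb C^m$. The exponential is taken in the exterior algebra.
- For $E\in\mathcal E$, the element $g_E=\prod_{a\in E}(c_a+c_a^\dagger)$ of $\mathrm{Spin}(2m)$ maps $e_A$ to $\pm e_{E\triangle A}$.
- If all $|u_a|=1$, then $t_u$ is a scalar multiple of an element of $\mathrm{Spin}(2m)$.

### 3.2 Computation of the overlap

Two estimates control (1). The first describes $K$ near a Gaussian state.

**Lemma 1.** *Fix $m$. Uniformly in $O$, and in $x,y$ from a bounded subset of $e_\emptyset^\perp\subset S$,*

$$
K\Big(e_\emptyset+\frac{x}{\sqrt N},\,e_\emptyset+\frac y{\sqrt N}\Big)=\exp\Big\{\sum_{A\in\mathcal E^*}w_{|A|}\,\bar x_Ay_A\Big\}+o(1).
$$

The second shows that $K$ is small unless both arguments are near the same Gaussian state. For unit vectors, let $p_\psi=|\psi\rangle\langle\psi|$ and

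$$
\delta(\psi,\phi)=\|p_\psi-p_\phi\|,\qquad
\Delta(\psi,\phi)=\min_{\gamma\in\mathcal G}\big\{\delta(\psi,\gamma)+\delta(\phi,\gamma)\big\}.
$$

**Lemma 2.** *Fix $m$ and $\varepsilon>0$. If $w_4(O)\le1-\varepsilon$, then for all unit vectors $\psi,\phi\in S$,*

$$
|K(\psi,\phi)|\lesssim\exp\big\{-c\sqrt N\,\Delta(\psi,\phi)\big\}.
$$

The lemmas are proved in Appendices A and B.

### 3.3 Macroscopic asymptotic result

Inside the unit disc, the computation behind Lemma 1 suffices and no assumption on $O$ is needed.

**Theorem 1.** *Fix $m$. Uniformly in $O\in\mathrm O(N)$, and in $z$ from a compact subset of $\{\max_a|z_a|<1\}$,*

$$
Z_O(z)=\prod_{A\in\mathcal E^*}\big(1-w_{|A|}z^A\big)^{-1}+o(1).
$$

**Corollary 1.** *For any sequence $O\in\mathrm O(N)$, the following are equivalent as $N\to\infty$.*

1. *$w_4(O)\to0$.*
2. *$\operatorname{Tr}(\Pi O)$ converges in law to $\mathcal N(0,1)$.*
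3. *Any finitely many of the traces $\operatorname{Tr}(\Pi O)^\ell$ converge, in law and with all joint moments, to independent variables $\mathcal N(\mathbf 1_{\ell\text{ even}},\ell)$.*

Both statements are proved in Appendix A.

### 3.4 Microscopic asymptotic result

On the unit circle, $Z_O$ can grow like a power of $N$. For $u\in\mathbb C^m$ with all $|u_a|=1$, define

$$
r_E=\#\{A\subset[m]:|A|=2,\ u^{E\triangle A}=u^E\},\qquad r=\max_{E\in\mathcal E}r_E .
$$

Our main result is the following.

**Theorem 2.** *Fix $m$, $\varepsilon>0$, $u$ as above and $\xi\in\mathbb R^m$, and let $z_a=u_ae^{i\xi_a/N}$. The following hold uniformly over $O\in\mathrm O(N)$ with $w_4(O)\le1-\varepsilon$.*

*(a) If $\xi_a\ne\pm\xi_b$ for all $a\ne b$, then*

$$
Z_O(z)=\sum_{E\in\mathcal E}(z^E)^N\prod_{A\in\mathcal E^*}\Big(1-w_{|A|}\frac{z^{E\triangle A}}{z^E}\Big)^{-1}+o(N^r). \tag{3}
$$

*The term indexed by $E$ has order $N^{r_E}$.*

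*(b) Let $m=2k$ and $\theta\in(0,\pi)$. Let $u_a=e^{i\theta}$ for $a\le k$ and $u_a=e^{-i\theta}$ for $a>k$. Then, with no restriction on $\xi$,*

$$
Z_O(z)=a_k(O,\theta)\,Z_{\rm Haar}(z)+o(N^{k^2}), \tag{4}
$$

*where*

$$
a_k(O,\theta)=\prod_{\substack{0\le p,q\le k\\ p+q\ge4\text{ even}}}\big(1-w_{p+q}\,e^{i(p-q)\theta}\big)^{-\binom kp\binom kq}.
$$

*For $\xi=0$, the quantity $Z_{\rm Haar}=\mathbb E|\det(I-e^{i\theta}Q)|^{2k}$ is asymptotic to a positive constant times $N^{k^2}$.*

The proof is in Appendix C. Setting $w_q=0$ for $q\ge4$ in (3) gives the known form of the Haar average [5].

The first two factors are $a_1=1$ and $a_2=1/(1-w_4)$. For example, if $O$ is a direct sum of $2\times2$ rotations by $\pi/4$, the fourth moment is asymptotically twice the Haar value.

The assumption on $w_4$ cannot be dropped. For $O=I$, equation (1) gives $Z_I(u)=\operatorname{Tr}\mathrm{Sym}^N(t_u)$. When $k=2$ and $\theta/\pi$ is irrational, $t_u$ has eigenvalues $e^{\pm2i\theta}$ and a six-fold eigenvalue $1$ on $S$. The fourth moment then has order $N^5$ instead of $N^4$.

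### 3.5 Result for the Ising covariance

**Theorem 3.** *Fix $d\ge3$ and $K_0$, and assume (F) or (R). For any choice of eigenvector matrix $O$ of $C$, we have $w_4(O)\to0$ in probability. Consequently:*

1. *The traces of $\pi OS_\pm$ satisfy statement 3 of Corollary 1.*
2. *In the setting of Theorem 2(b), $N^{-k^2}\big(Z_O(z)-Z_{\rm Haar}(z)\big)\to0$ in probability.*

The proof is in Appendix D. Case (R) includes the parameters $d=3$, $K_0=0.4$ used in the simulations of [1], and so does case (F).

## 4 Discussions

The role of $w_q$ has a simple explanation. Consider $q$ fermions of different flavors on one site. After $O$ acts, their total amplitude for again sharing a site is $w_q$, averaged over the starting site. For pairs this amplitude is $1$ by orthogonality, so pairs produce the singular, universal part of (3). Larger groups are damped and contribute only the bounded factor.

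It follows that these tests say little about the eigenvectors beyond their delocalization.

**Proposition 1.** *Let $C$ be a real symmetric matrix with $\|C\|\le L$, where $L\ge1$. There is a symmetric $C'$ with the same eigenvalues such that $\|C-C'\|\le N^{-1/2}$, and $C'$ has an eigenvector matrix with $w_4\le9L/\sqrt N$.*

*Proof.* Divide $[-L,L]$ into at most $3L\sqrt N$ intervals of length at most $N^{-1/2}$. Rotate the eigenvectors belonging to each interval by an independent Haar matrix. This changes $C$ by at most $N^{-1/2}$ in norm.

Suppose an interval contains $n$ eigenvalues and has spectral projection $P'$. Its expected contribution to $Nw_4$ is $3\sum_i(P'_{ii})^2/(n+2)\le3$. Some choice of rotations therefore achieves the stated bound. ∎

For well-conditioned positive definite $C$, this perturbation changes

$$
\frac1N\log\int e^{-\lambda\|v\|_1-v^TCv/2}\,dv
$$

by $o(1)$, as one sees by rescaling $v$. This is the one-replica, Laplace-transformed version of the entropy term in [1]. Passing the spectral tests thus places no asymptotic restriction on its value.

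We do not determine how accurate the replica predictions of [1] are, only that this evidence cannot decide the matter. Theorem 2 also has a limited scope: it concerns a fixed number of determinants in the numerator. It does not establish sine-kernel statistics for the eigenvalues themselves, for which one would want ratios of determinants.

## 5 Conclusion

For an orthonormal basis with random labels and signs, the spectral statistics studied here depend asymptotically only on the numbers $w_q$. If $w_4$ stays away from $1$, the correlations of the characteristic polynomial on the unit circle have the Haar form with explicit correction factors. These factors tend to $1$ when $w_4\to0$, which holds for the Ising covariance in cases (F) and (R). Extending the analysis to ratios of determinants, and to Ising models beyond the paramagnetic phase, remains open.

## A Details of the macroscopic result

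### A.1 Matrix elements

We use the following case of [17, Theorem 6]. Let a connected multigraph have no bridge, and let each edge carry an $N\times N$ matrix of norm at most $1$. Then the sum, over all labelings of the vertices by $[N]$, of the product of the corresponding matrix entries has modulus at most $N$.

The operators $B_A=N^{-1/2}\sum_ic^\dagger_{iA}$, $A\in\mathcal E^*$, commute with one another. For $n=(n_A)\in\mathbb Z_{\ge0}^{\mathcal E^*}$, put

$$
v_n=\prod_A\frac{B_A^{n_A}}{\sqrt{n_A!}}\,|0\rangle\in\mathrm{Sym}^NS .
$$

We claim that, for fixed $n,n'$ and uniformly in $O$,

$$
\langle v_n,\rho(O)v_{n'}\rangle=\mathbf 1_{n=n'}\prod_Aw_{|A|}^{n_A}+O(N^{-1/2}). \tag{5}
$$

Expand the left side by Wick's rule. Each term matches the fermions on the two sides, preserving flavors. It defines a bipartite multigraph with one vertex for each factor $B_A$ and a copy of $O$ on each edge. Each vertex carries a factor $N^{-1/2}$.

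All degrees are even and positive. Every component therefore has no bridge and has at least two vertices. By the cited bound, the term is $O(N^{-1/2})$ unless every component has exactly two vertices.

Such a component joins two factors with the same $A$ and contributes $w_{|A|}$. The sign is positive because even monomials commute. These matchings exist only if $n=n'$, and there are then $\prod_An_A!$ of them. This proves (5).

### A.2 Proof of Lemma 1

We have $(\exp(x/\sqrt N))^{\otimes N}=\exp(\sum_Ax_AB_A)|0\rangle$, and the squared norm of this vector tends to $e^{|x|^2}$, locally uniformly. Hence $K(\exp(x/\sqrt N),\exp(y/\sqrt N))$ is holomorphic in $(\bar x,y)$ and locally bounded, uniformly in $N$ and $O$.

By (5), each of its Taylor coefficients differs by $o(1)$ from that of $\exp\sum_Aw_{|A|}\bar x_Ay_A$. Cauchy's estimates make the difference $o(1)$ on bounded sets. Finally, $e_\emptyset+x/\sqrt N=\exp(x'/\sqrt N)$ with $x'=x+O(N^{-1/2})$, and likewise for $y$. ∎

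### A.3 Proof of Theorem 1

By (1), the coefficient of $\prod_az_a^{k_a}$ in $Z_O$ is the trace of the contraction $P\rho(O)$ on the subspace of $\mathrm{Sym}^NS$ with $k_a$ fermions of flavor $a$. The dimension of this subspace is at most the number of $n$ with $\sum_{A\ni a}n_A=k_a$ for all $a$, with equality for large $N$.

By (5) with $O=I$, the corresponding $v_n$ form an asymptotically orthonormal basis. The trace is therefore $\sum_n\prod_Aw_{|A|}^{n_A}+o(1)$, and this sum is the coefficient of the claimed product. All coefficients are dominated by those of $\prod_A(1-z^A)^{-1}$, which gives the convergence on compact sets. ∎

### A.4 Proof of Corollary 1

Up to sign, the coefficients of $Z_O$ are the joint moments of the elementary symmetric functions of the eigenvalues of $\Pi O$. By Newton's identities, each joint moment of traces is a fixed linear combination of such coefficients. It is thus bounded uniformly in $N$ and $O$. If $w_4\to0$, it converges to a limit that does not depend on the sequence.

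Since $\mathbb Ew_4(Q)=3/(N+2)$, Haar matrices have the same limits. By [3], these are the moments of the Gaussian variables in statement 3. This proves $1\Rightarrow3$, and $3\Rightarrow2$ is immediate.

The coefficient of $z_1z_2z_3z_4$ gives $\mathbb E(\operatorname{Tr}\Pi O)^4=3+w_4+o(1)$. The sixth moment is bounded, so statement 2 forces the fourth moment to tend to $3$. Hence $2\Rightarrow1$. ∎

## B Proof of the overlap bound

We prove Lemma 2. Write $\Delta=\Delta(\psi,\phi)$ and $s=N\Delta^2$. Since $|K|\le1$, we may assume $s\ge1$. By (2), we may also assume that the minimum defining $\Delta$ is attained at $e_\emptyset$.

A subscript $j$ denotes the copy at site $j$ of an even operator on $V$. Such a copy commutes with all operators at other sites. Put

$$
\Psi=\psi^{\otimes N},\qquad\Phi=\rho(O)\phi^{\otimes N},
$$

$$
X=\sum_j(1-p_\psi)_j,\qquad Y=\rho(O)\sum_j(1-p_\phi)_j\,\rho(O)^{-1}.
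$$

Both operators have nonnegative integer spectrum. Their kernels are spanned by $\Psi$ and $\Phi$, respectively. Thus $|K|^2$ is the probability that a measurement of $X$ in the state $\Phi$ gives $0$. We show that this measurement has a large mean and is concentrated.

### B.1 Lower bound on the mean

Let $h\ge0$ be defined by $Nh^2=\max\{\langle\Phi,X\Phi\rangle,\langle\Psi,Y\Psi\rangle\}$. We claim that $\Delta\lesssim h$.

For an even density matrix $\varrho$ on $V$, define

$$
\chi_\varrho(\eta)=\operatorname{Tr}\Big[\varrho\exp\sum_\alpha\eta_\alpha b_\alpha\Big],
$$

where the $\eta_\alpha$ are Grassmann variables anticommuting with the $b_\alpha$. Let $\kappa_q(\varrho)$ be the degree-$q$ part of $\log\chi_\varrho$. The map $\varrho\mapsto(\kappa_2,\kappa_4,\dots,\kappa_{2m})$ is polynomial and has a polynomial inverse. It is therefore bi-Lipschitz on even density matrices.

Let $\varrho_j$ be the reduced state of $\Phi$ at site $j$. We have $\rho(O)^{-1}b_{j\alpha}\rho(O)=\sum_iO_{ji}b_{i\alpha}$, and the elements $\eta_\alpha b_{i\alpha}$ commute with one another. Hence $\chi_{\varrho_j}(\eta)=\prod_i\chi_{p_\phi}(O_{ji}\eta)$. Taking logarithms and averaging over $j$ gives

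$$
\frac1N\sum_j\kappa_q(\varrho_j)=w_q\,\kappa_q(p_\phi).
$$

In Frobenius norm, $\|\varrho_j-p_\psi\|_F^2\le2(1-\langle\psi,\varrho_j\psi\rangle)$. The right side has average at most $2h^2$. Therefore

$$
\|\kappa_q(p_\psi)-w_q\kappa_q(p_\phi)\|\lesssim h,\qquad
\|\kappa_q(p_\phi)-w_q\kappa_q(p_\psi)\|\lesssim h.
$$

The second bound follows by exchanging $(\psi,\phi,O)$ with $(\phi,\psi,O^T)$.

For $q=2$, these bounds say that the two second cumulants differ by $O(h)$. For $q\ge4$ we have $w_q\le1-\varepsilon$, so adding the bounds shows that both $q$-th cumulants are $O(h)$. This is the only place in the proof where the assumption on $w_4$ is used.

Let $\varrho_*$ have second cumulant $\kappa_2(p_\phi)$ and no higher cumulants. A rotation in $\mathrm{SO}(2m)$ brings the real antisymmetric Majorana covariance matrix of $\phi$ to $2\times2$ block form. In that frame $\varrho_*$ is a product of one-mode states. Thus $\varrho_*$ is a density matrix, diagonal in a basis $(ge_A)_A$ with $g\in\mathrm{Spin}(2m)$. Both $p_\phi$ and $p_\psi$ are within $O(h)$ of $\varrho_*$.

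If $h$ is small, one eigenvalue of $\varrho_*$ is $1-O(h)$ and the others are $O(h)$. Its top eigenvector $\gamma=ge_A$ then satisfies $\delta(\phi,\gamma)+\delta(\psi,\gamma)\lesssim h$. It is not orthogonal to $\phi$, so $A$ is even and $\gamma\in\mathcal G$. If $h$ is not small, the claim is trivial.

The exchange above preserves $|K|$, $\Delta$ and $w_4$. We may therefore assume that

$$
\langle\Phi,X\Phi\rangle\ge cs. \tag{6}
$$

### B.2 A Poincaré inequality

For any unit vectors $\alpha,\beta$, the triangle inequality gives $1-p_\alpha\le2(1-p_\beta)+2\delta(\alpha,\beta)^2$. The one-site number operator lies between $1-p_{e_\emptyset}$ and $m(1-p_{e_\emptyset})$. The total number operator $\mathcal N$ commutes with $\rho(O)$. Consequently,

$$
Y\le2\mathcal N+2s,\qquad\mathcal N\le2m(X+s),\qquad\text{so}\quad Y\lesssim X+s. \tag{7}
$$

Let $\Phi_x$ be the projection of $\Phi$ on the eigenspace $X=x$, and put $y_{xx'}=\langle\Phi_x,Y\Phi_{x'}\rangle$. This array has three properties.

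- Its row and column sums vanish, because $Y\Phi=0$.
- It satisfies $2|y_{xx'}|\le y_{xx}+y_{x'x'}$, because $Y\ge0$.
- It vanishes when $|x-x'|>2m$. Indeed, $Y$ has degree at most $2m$ in the Majorana operators, so each of its monomials acts on at most $2m$ sites.

Regard $X$ as a random variable with $\Pr(X=x)=\|\Phi_x\|^2$. Since $Y\ge I-|\Phi\rangle\langle\Phi|$, every real function $f$ satisfies

$$
\begin{aligned}
\operatorname{Var}f(X)&\le\langle f(X)\Phi,Yf(X)\Phi\rangle
=-\frac12\sum_{x,x'}\big(f(x)-f(x')\big)^2y_{xx'}\\
&\lesssim\mathbb E\Big[(X+s)\max_{x'\ge0,\ |x'-X|\le2m}\big(f(X)-f(x')\big)^2\Big].
\end{aligned} \tag{8}
$$

The last step uses (7).

### B.3 Concentration

Put $R=\sqrt{X+s}$. Changing $X$ by at most $2m$ changes $R$ by at most $2m/R\le2m$. Hence (8) gives

$$
\operatorname{Var}R\lesssim1,\qquad\operatorname{Var}e^{-tR/2}\le c_1t^2\,\mathbb Ee^{-tR}\quad(0\le t\le1).
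$$

Let $\Theta(t)=\mathbb Ee^{-t(R-\mathbb ER)}$, and fix $t_0\in(0,1]$ with $c_1t_0^2\le1/2$. For $t\le t_0$, the second inequality reads $\Theta(t)\le\Theta(t/2)^2/(1-c_1t^2)$. Since $\Theta(t_02^{-\ell})^{2^\ell}\to1$, iteration gives

$$
\Theta(t_0)\le\prod_{\ell\ge0}\big(1-c_1t_0^24^{-\ell}\big)^{-2^\ell}\lesssim1.
$$

By (6), $(\mathbb ER)^2=\mathbb EX+s-\operatorname{Var}R\ge(1+c)s-O(1)$. Therefore

$$
|K|^2=\Pr(X=0)\le\Theta(t_0)\,e^{-t_0(\mathbb ER-\sqrt s)}\lesssim e^{-c'\sqrt s}.
$$

This proves Lemma 2. ∎

## C Details of the microscopic result

### C.1 The stationary set

Let $\mathcal G^u$ be the set of points of $\mathcal G$ fixed by $t_u$. On the chart $\psi_E\ne0$, write $\psi\propto g_E\exp x$ with $x\in e_\emptyset^\perp$. In these coordinates, $t_u$ multiplies $x_A$ by

$$
\mu_{E,A}=u^{E\triangle A}/u^E .
$$

Call $A\in\mathcal E^*$ *tangent* if $|A|=2$ and $\mu_{E,A}=1$, and *normal* otherwise. In the chart, $\mathcal G^u$ is the linear subspace on which all normal coordinates vanish.

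It follows that $\mathcal G^u$ is a compact complex submanifold. Every component $M$ contains some $e_E$ and has complex dimension $r_E$.

Each component is a single orbit of the identity component $\mathcal L$ of the centralizer of $t_u$ in $\mathrm{Spin}(2m)$. Indeed, a tangent vector to $\mathcal G^u$ is generated by an element of the Lie algebra of $\mathrm{Spin}(2m)$. Averaging this element over the closed group generated by $t_u$ shows that it can be chosen to commute with $t_u$. The $\mathcal L$-orbits are thus open in $\mathcal G^u$.

We next show that

$$
\Delta(\psi,t_u\psi)\gtrsim\delta(\psi,\mathcal G^u). \tag{9}
$$

It suffices to consider small $\Delta$. Choose $E$ with $|\psi_E|\ge D^{-1/2}$. The chart is bi-Lipschitz on the set of unit vectors whose $E$-coordinate has modulus at least $D^{-1/2}/2$. This set contains $\psi$, $t_u\psi$ and the Gaussian state attaining $\Delta$.

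Let $x$ and $y$ be the coordinates of $\psi$ and of this Gaussian state. Then $|x_A-y_A|+|\mu_{E,A}x_A-y_A|\lesssim\Delta$ for all $A$, and $y_A=0$ for $|A|\ge4$. Every normal coordinate of $x$ is therefore $O(\Delta)$. Deleting these coordinates gives a point of $\mathcal G^u$ within $O(\Delta)$ of $\psi$, which proves (9).

Since $\delta(t_z\psi,t_u\psi)\lesssim1/N$, Lemma 2 and (9) yield

$$
|K(\psi,t_z\psi)|\lesssim\exp\{-c\sqrt N\,\delta(\psi,\mathcal G^u)\}. \tag{10}
$$

### C.2 Laplace evaluation

Normalize the Fubini–Study volume, on $\mathbb P(S)$ and on its complex submanifolds, to equal $\prod_jd^2x_j/\pi$ at the origin of orthonormal affine coordinates. Then $d_N\,d\psi=(1+o(1))N^{D-1}d\mathrm{vol}$.

Take disjoint small tubular neighborhoods of the components of $\mathcal G^u$. By (10), their complement contributes $o(1)$ to (1).

Let $M$ be a component and choose $e_E\in M$. Parametrize its neighborhood by $\psi\propto\gamma+v/\sqrt N$, where $\gamma\in M$ and $v$ is normal to $M$ at $\gamma$. The normal space has complex dimension $D-1-r_E$, so

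$$
d_N\,d\psi=N^{r_E}\big(1+O(|v|/\sqrt N)+o(1)\big)\,d\mathrm{vol}_M(\gamma)\prod_{A\text{ normal}}\frac{d^2x_A}{\pi}.
$$

Here $x$ is defined by writing $\gamma=g\,g_Ee_\emptyset$ and $v=g\,g_Ex$, with $g\in\mathcal L$. By (10), the integrand is $O(e^{-c|x|})$, uniformly in $O$.

Let $\xi(A)=\sum_{a\in A}\xi_a$ and $He_A=\xi(A)e_A$, so that $t_z=t_ue^{iH/N}$. For a unit vector $\psi$,

$$
\langle\psi,e^{iH/N}\psi\rangle^N=e^{i\langle\psi,H\psi\rangle}+O(1/N).
$$

Thus $(e^{iH/N}\psi)^{\otimes N}$ and $e^{i\langle\psi,H\psi\rangle}\psi^{\otimes N}$ differ by $O(N^{-1/2})$ in norm. For bounded $x$, combine this with (2), Lemma 1 and the normalization $(1+|x|^2/N)^{-N}$. We obtain

$$
K(\psi,t_z\psi)=(u^E)^Ne^{i\langle\gamma,H\gamma\rangle}\exp\Big\{-\sum_{A\text{ normal}}(1-w_{|A|}\mu_{E,A})|x_A|^2\Big\}+o(1).
$$

Each coefficient $1-w_{|A|}\mu_{E,A}$ has real part bounded below by a positive constant. Integrate over $|x|\le x_0$, let $N\to\infty$, and then let $x_0\to\infty$. Uniformly in $O$, the contribution of $M$ to (1) is

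$$
N^{r_E}\big(\beta_EJ_M(\xi)+o(1)\big), \tag{11}
$$

where

$$
\beta_E=(u^E)^N\prod_{A\text{ normal}}(1-w_{|A|}\mu_{E,A})^{-1},\qquad
J_M(\xi)=\int_Me^{i\langle\gamma,H\gamma\rangle}d\mathrm{vol}_M .
$$

This holds for every choice of $e_E\in M$. Taking $\xi=0$, where $J_M>0$, shows that the choice changes $\beta_E$ only by $o(1)$.

### C.3 Proof of Theorem 2(a)

The function $\gamma\mapsto\langle\gamma,H\gamma\rangle$ is a Hamiltonian for the flow $e^{itH}$ on the compact Kähler manifold $M$. Since $\xi_a\ne\pm\xi_b$, the charts show that the fixed points of this flow are exactly the points $e_E\in M$. Near such a point, the Hamiltonian equals

$$
\xi(E)+\sum_{A\text{ tangent}}\big(\xi(E\triangle A)-\xi(E)\big)|x_A|^2+O(|x|^3).
$$

The Duistermaat–Heckman theorem [18] states that stationary phase is exact for a Hamiltonian of a torus action with isolated fixed points on a compact symplectic manifold. Here it gives

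$$
J_M(\xi)=\sum_{E:\,e_E\in M}e^{i\xi(E)}\prod_{A\text{ tangent}}\frac1{-i\big(\xi(E\triangle A)-\xi(E)\big)}. \tag{12}
$$

Now expand the term indexed by $E$ in (3). Each tangent $A$ contributes $N/[-i(\xi(E\triangle A)-\xi(E))]$ to leading order. The term therefore equals $N^{r_E}\beta_E(1+O(1/N))$ times the summand indexed by $E$ in (12). Summing (11) over the components proves (3). ∎

### C.4 Proof of Theorem 2(b)

Invert the entries of $u$ indexed by $E$, and let $p$ be the number of resulting entries equal to $e^{i\theta}$. Since $e^{2i\theta}\ne1$, we have $r_E=p(2k-p)$. This is at most $k^2$, with equality exactly when $E$ contains equally many indices from the two halves of $[2k]$.

For such an $E$, match these indices in pairs $(a_\ell,a'_\ell)$ across the halves. The curve $t\mapsto\exp(t\sum_\ell e_{a_\ell}\wedge e_{a'_\ell})$ lies in $\mathcal G^u$ and joins $e_\emptyset$ to $e_E$ as $t\to\infty$. There is thus exactly one component $M$ of dimension $k^2$, and it contains $e_\emptyset$.

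For $E=\emptyset$, the normal sets of size two contribute $|1-e^{2i\theta}|^{-k(k-1)}$ to $\beta_\emptyset$. The larger sets contribute $a_k(O,\theta)$. By (11),

$$
Z_O(z)=N^{k^2}\Big(a_k(O,\theta)\,|1-e^{2i\theta}|^{-k(k-1)}J_M(\xi)+o(1)\Big). \tag{13}
$$

For Haar $Q$, we have $w_4(Q)\to0$ in probability. Moreover, $w_4(Q)\le\max_{i,j}Q_{ij}^2$, so $\Pr(w_4(Q)>1/2)\le N^2e^{-cN}$. On this exceptional event, $|Z_Q|\le d_N$ by (1).

Averaging (13) over $Q$ therefore gives the same formula for $Z_{\rm Haar}$, with $a_k$ replaced by $1$. Since $a_k$ is uniformly bounded and $J_M(0)>0$, the theorem follows. ∎

## D Delocalization for the Ising covariance

Let $\Sigma$ be the signed adjacency matrix of $G$. Define polynomials $q_\ell$ by

$$
\sum_{\ell\ge0}t^\ell q_\ell(y)=\frac{1-t^2}{1-ty+(d-1)t^2}.
$$

Then $q_\ell(\Sigma)_{ij}$ is the signed count of non-backtracking walks of length $\ell$ from $i$ to $j$. Put $f_R=\sum_{\ell\le R}\tau^\ell q_\ell$ and $C^R=f_R(\Sigma)$. We first prove that, for every $\eta>0$,

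$$
\lim_{R\to\infty}\limsup_{N\to\infty}\Pr\big(N^{-1}\|C-C^R\|_F^2>\eta\big)=0. \tag{14}
$$

We use two standard facts about RR graphs [22]. The configuration model is simple with probability bounded away from zero. For fixed $L$, with probability tending to one, the cycles of length at most $L$ are vertex-disjoint and all but $o(N)$ balls of radius $L$ are trees.

### D.1 High-temperature expansion

For an edge set $F$, let $\partial F$ be its set of odd-degree vertices, and let $\sigma_F=\prod_{e\in F}\sigma_e$. Then

$$
\mathcal Z=\sum_{\partial F=\emptyset}\tau^{|F|}\sigma_F>0,\qquad
\mathcal ZC_{ij}=\sum_{\partial F=\{i\}\triangle\{j\}}\tau^{|F|}\sigma_F .
$$

Define the *size* of an expression $\sum_F\alpha_F\sigma_F$ to be $\sum|\alpha_F|$ in case (F) and $\sum\alpha_F^2$ in case (R). In case (R), this is its second moment over the signs.

Let $x=\tau$ in case (F) and $x=\tau^2$ in case (R), so that $\nu=(d-1)x<1$. Let $\mathcal Z_*=\sum_{\partial F=\emptyset}x^{|F|}$ be the size of $\mathcal Z$.

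An edge set with $\partial F=\{i,j\}$ is a disjoint union of a path from $i$ to $j$ and a set with empty boundary. Hence the sizes of $\mathcal ZC_{ij}$ sum over $j$ to $O(\mathcal Z_*)$. Their sum over the vertices $j$ at distance greater than $R$ from $i$ is $O(\nu^R\mathcal Z_*)$. In particular, the sizes of $\mathcal Z(C-C^R)_{ij}$ sum over $j$ to $O_R(\mathcal Z_*)$ for every $i$.

Suppose now that the ball of radius $R+L$ about $i$ is a tree. Let $j$ be within distance $R$ of $i$, and let $\Gamma$ be the path joining them in this ball. Then

$$
\mathcal Z(C-C^R)_{ij}=\sum_{\partial F=\emptyset}\big(\tau^{|F\triangle\Gamma|}-\tau^{|F|+|\Gamma|}\big)\sigma_{F\triangle\Gamma}.
$$

A coefficient vanishes unless $F$ shares an edge with $\Gamma$, and it is always at most $\tau^{|F|-R}$ in modulus. If $F$ does share an edge, it is a disjoint union of a cycle through that edge and a set with empty boundary. This cycle has length greater than $L$. At most $(d-1)^\ell$ cycles of length $\ell$ pass through a given edge, so the displayed expression has size $O_R(\nu^L\mathcal Z_*)$.

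For such $i$, the sizes of $\mathcal Z(C-C^R)_{ij}$ therefore sum over $j$ to

$$
\mathcal Z_*\big(O(\nu^R)+O_R(\nu^L)\big). \tag{15}
$$

In case (F) we have $\mathcal Z=\mathcal Z_*$, and (15) bounds the $\ell_1$ norm of the row. Letting $N$, then $L$, then $R$ tend to infinity proves (14). In case (R), Markov's inequality gives the same conclusion once $\mathcal Z_*$ and $1/\mathcal Z$ are shown to be tight.

### D.2 Tightness in case (R)

We compare $\mathcal Z$ with a product over cycles, as in [21]. In the configuration model, the expected number of cycles of length $\ell\ge3$ is

$$
\frac{(d-1)^\ell}{2\ell}\prod_{i=1}^\ell\frac{d(N-i+1)}{dN-2i+1}\le(d-1)^\ell,
$$

because the first factor in the product is at most $2$ and the others are at most $1$.

Let $W=\sum_\Gamma x^{|\Gamma|}$, summed over all cycles $\Gamma$ of $G$. Let $W_L$ be the part from cycles longer than $L$. Then $\mathbb EW\lesssim1$ and $\mathbb EW_L\lesssim\nu^L$. Since $\mathcal Z_*\le e^W$, the variable $\mathcal Z_*$ is tight.

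When the cycles of length at most $L$ are vertex-disjoint, put $\mathcal Z_L=\prod_{|\Gamma|\le L}(1+\tau^{|\Gamma|}\sigma_\Gamma)$. Every term of $\mathcal Z-\mathcal Z_L$ contains a cycle longer than $L$. Averaging over the signs gives

$$
\mathbb E_\sigma(\mathcal Z-\mathcal Z_L)^2\le W_L\mathcal Z_*,\qquad
\mathbb E_\sigma\mathcal Z_L^{-1}=\prod_{|\Gamma|\le L}(1-x^{|\Gamma|})^{-1}\le e^{O(W)}.
$$

The second bound makes $\Pr(\mathcal Z_L<2\eta)$ small for small $\eta$, uniformly in $L$. The first then makes $\Pr(|\mathcal Z-\mathcal Z_L|>\eta)$ small for large $L$. Thus $1/\mathcal Z$ is tight, which completes the proof of (14).

### D.3 Proof of Theorem 3

Let $\lambda_a$ be the eigenvalues of $C$, and let $t\sim\mathcal N(0,T^2)$. For any eigenvector matrix $O$,

$$
\mathbb E_t\big|(e^{itC})_{ii}\big|^2=\sum_{a,b}O_{ia}^2O_{ib}^2\,e^{-T^2(\lambda_a-\lambda_b)^2/2}\ge\sum_aO_{ia}^4 .
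$$

Since $\|e^{itC}-e^{itC^R}\|_F\le|t|\,\|C-C^R\|_F$, it follows that

$$
w_4(O)\le\frac2N\sum_i\mathbb E_t\big|(e^{itC^R})_{ii}\big|^2+\frac{2T^2}{N}\|C-C^R\|_F^2. \tag{16}
$$

The spectral measure of $\Sigma$ at a vertex is supported in $[-d,d]$. Closed walks on a tree have sign $+1$. Hence any fixed number of its moments equal those of the Kesten–McKay law $\mu$ [23] at all but $o(N)$ vertices, with probability tending to one. The first term of (16) therefore converges in probability to

$$
2\iint e^{-T^2(f_R(y)-f_R(y'))^2/2}\,\mu(dy)\,\mu(dy').
$$

In both cases $\tau\sqrt{d-1}<1$. On the support $[-2\sqrt{d-1},2\sqrt{d-1}]$ of $\mu$, the functions $f_R$ thus converge to

$$
f(y)=\frac{1-\tau^2}{1-\tau y+(d-1)\tau^2}.
$$

This function is injective and $\mu$ has no atoms. Letting $N$, then $R$, then $T$ tend to infinity in (16), and using (14), gives $w_4(O)\to0$ in probability.

The two consequences follow by conditioning on $O$. For the first, apply Corollary 1 and recall from Appendix A.4 that the conditional moments are uniformly bounded. For the second, apply Theorem 2(b) and note that $a_k(O,\theta)\to1$ when $w_4\to0$. ∎
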